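# Learning One-Recursive Prolog Programs from Examples: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive logic programs pass intermediate results through local variables, which makes them hard to learn from examples. Krishna Rao proposed a procedure for learning a class of such programs, the one-recursive programs, and stated that it is consistent, is conservative and updates its guess in polynomial time. For the procedure as printed this is false: five examples of `reverse` lead it to an inconsistent guess. We keep its main loop, replace the routine that builds guesses, and prove all three assertions for every deterministic one-recursive target, with a time bound independent of the target. The key observation is that three clause schemes turn any finite sample into a one-recursive program defining exactly that sample. We also prove convergence for an infinite class of programs containing `append`, `reverse`, `delete` and `preorder`.

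## 1. Introduction

In Gold's model of inductive inference [6], a learner reads the examples of a concept one at a time and makes a guess after each. Angluin [1] studied this model for positive data. Three requirements are commonly placed on the learner. It should be *consistent* (each guess covers the examples read), *conservative* (a guess is kept until an example refutes it), and able to *update in polynomial time*.

For recursive logic programs, efficient learners are known mainly under strong restrictions. Arimura, Ishizaka and Shinohara [2] treat certain programs with two clauses, and Cohen [5] gives positive and negative results for function-free programs. Krishna Rao [7] controlled local variables by modes and linear inequalities. A polynomial time learner for the subclass of one-recursive programs was announced in [9] and described in [8]. Theorem 2 of [8] asserts the three requirements for it. The theorem is followed there by an informal discussion of running time, and we know of no complete proof.

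That theorem cannot be proved as it stands, because the printed procedure is not consistent (Example 2). **We prove its three assertions for a repaired procedure** (Theorem 1), with no further restriction on the targets. The repaired procedure tests a few candidate programs and, if none fits, writes the sample itself as a one-recursive program. No analysis of most specific generalizations or of a search for auxiliary predicates is needed. Convergence is not asserted in Theorem 2 of [8], and we treat it separately.

The overall strategy is not new. Learning by enumeration is due to Gold [6], and slowing a learner to obtain fast updates is due to Pitt [10]. Falling back on a table of the data is a standard device. The closest general work is that of Case and Kötzing [4], who show that delaying is compatible with consistency and conservativeness in suitably closed hypothesis spaces with fast membership tests. The size estimates behind our membership test appear in [7, 8]. What we add is the counterexample and a table that obeys the size restrictions on one-recursive clauses. Our proofs use none of the cited results.

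## 2. Preliminaries

We use the types of [8], where `item` is a decidable set of further constants.

```
Nat     ::= 0 | s(Nat)
List    ::= [ ] | [item | List]
ListNat ::= [ ] | [Nat | ListNat]
Btree   ::= void | tree(Btree, item, Btree)
```

The *first generic expressions* of these types are `0`, `[ ]` and `void`. The *second generic expressions* are `s(X)`, `[H|L]` and `tree(T1,X,T2)`. Their *recursive subterms* are, respectively, `X`, `L`, and both `T1` and `T2`.

**Definition 1** The *parametric size* $[t]$ of a term is the linear expression given by the following rules:

- $[X]=X$ for a variable $X$;
- $[t]=0$ for a first generic expression $t$;
- $[f(t_1,\dots,t_n)]=1+[t_1]+\dots+[t_n]$ otherwise.

The *size* $|t|$ is the value of $[t]$ when every variable is 1. Both measures extend to sequences by summation.

We write $\|x\|$ for the length of an atom, sample or program $x$ as a string. The built-in predicates form a fixed finite set, and each is decidable in polynomial time on ground terms. The least Herbrand model of a program $P$ is $M(P)$.

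A target predicate $p$ is given with its argument types. An *example* is a ground $p$-atom with arguments of these types, and $L(P)$ is the set of examples in $M(P)$. A *presentation* of $P$ is an infinite sequence whose set of entries is $L(P)$.

## 3. Linearly-moded programs

Each argument position of a predicate is declared to be an input or an output, and $r(\mathbf s;\mathbf t)$ denotes an atom with inputs $\mathbf s$ and outputs $\mathbf t$. Every predicate has an input position. Built-in predicates have no outputs.

**Definition 2** Let $I$ select some input positions of each predicate. For an atom $A=r(\mathbf s;\mathbf t)$, let $LI(A)$ be the inequality $\sum_{i\in I(r)}[s_i]\ge[\mathbf t]$. A program is *linearly-moded* if, for some $I$, every clause $A_0\leftarrow A_1,\dots,A_l$, with $A_j=r_j(\mathbf s_j;\mathbf t_j)$, satisfies the following over the natural numbers:

1. $LI(A_1),\dots,LI(A_{j-1})$ imply $[\mathbf s_0]\ge[\mathbf s_j]$, for $1\le j\le l$;
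2. $LI(A_1),\dots,LI(A_l)$ imply $LI(A_0)$.

**Lemma 1** *Let $P$ be linearly-moded. Every atom $r(\mathbf s;\mathbf t)\in M(P)$ has $|\mathbf s|\ge|\mathbf t|$. In a ground instance of a clause whose first $j-1$ body atoms are true, $|\mathbf s_0|\ge|\mathbf s_j|$.*

*Proof.* Give each variable of a clause the size of the ground term substituted for it. This turns parametric sizes into sizes. By requirement 2 and induction on derivations, every true ground atom satisfies its inequality $LI$, which is trivial for built-in atoms. This gives the first claim, and requirement 1 then gives the second. ∎

## 4. One-recursive programs

We call a program *well-typed* if each clause has two properties. First, its variables can be given types so that every argument has its declared type. Second, each variable in a body input occurs in a head input or an earlier body output, and each variable in a head output occurs in a head input or some body output. This is a syntactic form of the notion in [3]. Our guesses satisfy it, and we never use the well-typedness of the target.

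**Definition 3** ([8]) A linearly-moded, well-typed program without mutual recursion is *one-recursive* if each clause has the form

$$r(\mathbf s_0;\mathbf t_0)\leftarrow \mathit{builtins},\ r(\mathbf s_1;\mathbf t_1),\dots,r(\mathbf s_k;\mathbf t_k)\qquad(k\ge0),$$

possibly followed by one atom $q(\mathbf s;\mathbf t)$ with $q\ne r$, where:

- (a) each $\mathbf s_i$ with $i\ge1$ arises from $\mathbf s_0$ by replacing the leftmost term by one of its recursive subterms;
- (b) each term of $\mathbf s_0$ is a variable or a first or second generic expression, and $|\mathbf s_0|\ge|\mathbf t_0|$;
- (c) $\mathbf t_1,\dots,\mathbf t_k$ consist of distinct variables that do not occur in $\mathbf s_0$.

As in [8], condition (c) does not restrict the outputs of $q$.

A program is *deterministic* if no two atoms of its model have the same predicate and inputs. It is *total* if every correctly typed input for $p$ occurs in $L(P)$. Its *depth* is the greatest length of a chain of distinct non-built-in predicates, each calling the next.

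**Remark:** Besides determinism, Section 5 of [8] assumes that clause heads are distinct and that non-recursive clauses call only built-ins. These two conditions are not part of the definition of one-recursive programs. We neither require them of the target nor claim them for the guesses, and the tables below need not satisfy them.

We now write a finite sample as a one-recursive program. Listing the examples as facts does not work, because (b) forbids both large inputs and large outputs in a head. We therefore move the input to the body, and make room for the output by adding dummy arguments. A dummy variable contributes 1 to the size of a head, while the `0` passed for it costs the caller nothing.

**Definition 4** The *skeleton* $p(\hat{\mathbf s};\hat{\mathbf t})$ of an example $p(\mathbf s;\mathbf t)$ is formed as follows, with all variables distinct:

- each compound input is replaced by the second generic expression of its type, and every other input by a variable;
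- each output of size 0 is kept, and every other output is replaced by a variable.

A finite set $S$ of examples is *admissible* if no two of its members have the same inputs, and each member satisfies $|\mathbf s|\ge|\mathbf t|$ and $|\hat{\mathbf s}|\ge|\hat{\mathbf t}|$.

**Definition 5** Let $S$ be nonempty and admissible, and let $n$ be the largest output size $|\mathbf t|$ in $S$. The program $\mathrm{Table}(S)$ consists of clauses (1) and (2) for each $p(\mathbf s;\mathbf t)\in S$, together with clause (3):

$$p(\hat{\mathbf s};\hat{\mathbf t})\leftarrow q(\hat{\mathbf s},0,\dots,0;\hat{\mathbf t})\tag{1}$$

$$q(\mathbf X,Y_1,\dots,Y_n;\mathbf t)\leftarrow e(\mathbf X;\mathbf s)\tag{2}$$

$$e(\mathbf X;\mathbf X)\leftarrow\tag{3}$$

Here $q$ and $e$ are new predicates, $\mathbf X$ is a sequence of distinct variables of the input types of $p$, and the $Y_i$ are further distinct variables of type `Nat`.

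**Example 1** The table for the single example `rev([a,c]; [c,a])` is

```
rev([H|L]; Z) ← q([H|L], 0, 0, 0, 0; Z)
q(X, Y1, Y2, Y3, Y4; [c,a]) ← e(X; [a,c])
e(X; X) ←
```

**Lemma 2** *(i) If $Q$ is deterministic and one-recursive, every finite subset of $L(Q)$ is admissible.*

*(ii) If $S$ is nonempty and admissible, then $\mathrm{Table}(S)$ is a deterministic one-recursive program of depth 3 with $L(\mathrm{Table}(S))=S$. It can be written in time polynomial in $\|S\|$.*

*Proof.* (i) Determinism and Lemma 1 give the first two conditions. Any $p(\mathbf s;\mathbf t)\in L(Q)$ is an instance of a head $p(\mathbf s_0;\mathbf t_0)$ of $Q$. In each input position, the skeleton has a largest matching term among those allowed by (b). In each output position it has a smallest matching term. Hence $|\hat{\mathbf s}|\ge|\mathbf s_0|\ge|\mathbf t_0|\ge|\hat{\mathbf t}|$.

(ii) The predicate $e$ is equality, so $q(\mathbf u,\mathbf y;\mathbf v)$ holds exactly when $p(\mathbf u;\mathbf v)\in S$. Every example is an instance of its skeleton, so the clauses (1) derive exactly $S$. The program is deterministic because the inputs in $S$ are distinct.

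For Definition 2, let $I$ select all inputs. In (1), head and body have equal parametric input sizes and equal outputs. In (2), requirement 1 reads $[\mathbf X]+\sum Y_i\ge[\mathbf X]$. For requirement 2, the inequality $[\mathbf X]\ge|\mathbf s|$ of the body gives

$$[\mathbf X]+\textstyle\sum Y_i\ \ge\ |\mathbf s|\ \ge\ |\mathbf t|.$$

Clause (3) needs only $[\mathbf X]\ge[\mathbf X]$.

For Definition 3, all clauses have $k=0$, so (a) and (c) are vacuous. The head inputs have the permitted forms. The inequality in (b) holds in (1) by admissibility, in (2) because $n\ge|\mathbf t|$, and in (3) with equality. Well-typedness, the depth and the time bound can be read off the clauses. ∎

The other ingredient is a membership test.

**Lemma 3** *Fix $d$. Given a deterministic one-recursive program $P$ of depth at most $d$ and an example $A$, one can decide whether $A\in L(P)$ in time polynomial in $N=\|P\|+\|A\|$.*

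*Proof.* A *call* is a non-built-in predicate $r$ with ground inputs $(u,\mathbf w)$. By determinism it has at most one *answer*, that is, one $\mathbf v$ with $r(u,\mathbf w;\mathbf v)\in M(P)$. It suffices to answer the call given by the inputs of $A$.

To process a call, compute and store the answer, or failure, on $(u',\mathbf w)$ for every subterm $u'$ of $u$, smallest first. For each $u'$, try every clause for $r$ as follows. Match the head inputs and test the built-ins. Look up the answers to the recursive atoms, which are already stored by (a). If there is a last atom $q(\mathbf s;\mathbf t)$, process that call and match its answer with $\mathbf t$. Well-typedness binds each variable before it is needed, so the trial either fails or yields the answer. There is no answer if all trials fail.

By Lemma 1, every input sequence and every answer that arises has size at most $N$. Such a sequence has at most $N$ terms, and each symbol that is not the root of a term is one of at most three children of a symbol counted by the size. So the sequence has at most $4N$ symbols, all taken from $P$ or $A$.

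A call therefore makes at most $4N^2$ trials. Each takes polynomial time, plus at most one call further down the chain of predicates. There are at most $d(4N^2)^d$ trials in all. ∎

## 5. Algorithm for inferring one-recursive programs

The main loop of [8] calls a routine **Generate** on the sample $S$ whenever a new example is not covered. Steps 1 and 2 of that routine look for non-recursive clauses that give no wrong output on the examples. Step 3 forms a tuple ⟨input, recursive outputs, output⟩ for each remaining example *whose recursive calls are also in $S$*, and generalizes these tuples to recursive clauses. An auxiliary predicate is introduced only if no suitable generalization exists. The result is never tested on the examples that gave no tuple.

**Example 2** Run the procedure of [8], without built-ins, on a presentation of `reverse` that begins

```
rev([ ];[ ]), rev([a];[a]), rev([b];[b]), rev([a,a];[a,a]), rev([a,c];[c,a]).
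```

This is the sample of Example 5 of [8], with `c` for `b` in the last atom. The first four examples complete the initial reading phase, and the fifth invokes **Generate**. Step 1 gives the fact `rev([ ];[ ])`.

As in the worked examples of [8], Step 2 adds nothing. Indeed, a one-recursive fact that applies to nonempty lists applies to `[a,c]`, so it would have to output `[c,a]`, of size 4. Neither `[a,c]` nor `[c]` is a subterm of `[c,a]`, so any variable in its output term would be bound to `a`. By (b), the output would then have size at most 3.

Step 3 starts from `rev([X|Xs];[Y|Ys]) ← rev(Xs;Zs)`. The last example gives no tuple, since `rev([c];[c])` has not been read. The tuples are

```
⟨[a], [ ], [a]⟩,   ⟨[b], [ ], [b]⟩,   ⟨[a,a], [a], [a,a]⟩.
```

They generalize to `⟨[X|Xs], Zs, [X|Zs]⟩`, which meets the size conditions of Step 3. So no auxiliary predicate is introduced, and the clause obtained is

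```
rev([X|Xs]; [X|Zs]) ← rev(Xs; Zs)
```

The guess computes the identity and misses the example just read. Other generalizations of these tuples fail too, since their output begins with `X`, `a` or `b` and so cannot begin with `c` on input `[a,c]`. Thus the first assertion of Theorem 2 of [8] is false.

We now give the repaired procedure. Fix $d\ge3$ and a machine that prints a finite or infinite list $H_1,H_2,\dots$ of deterministic one-recursive programs of depth at most $d$, called the *candidates*. Any list will do for Theorem 1, and Example 3 gives a concrete one.

```
Procedure Infer;
begin P := ∅; S := ∅;
  repeat
    read an example A into S;
    if S is not admissible then exit with error;
    if A ∉ L(P) then P := Fit(S);
    output P
  forever
end;

Function Fit(S);
begin
  run the printing machine for ‖S‖ steps;
  if some fully printed candidate H has S ⊆ L(H)
    then return the first such H
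    else return Table(S)
end;
```

**Theorem 1** *Let $Q$ be any deterministic one-recursive program, of any depth. On every presentation of $Q$, the procedure* **Infer** *never exits, and:*

1. *every guess is a deterministic one-recursive program $P$ with $S\subseteq L(P)$;*
2. *a guess is replaced only if it does not cover the latest example;*
3. *each update takes time polynomial in $\|S\|$, with a polynomial independent of $Q$.*

*Proof.* By Lemma 2(i), $S$ is always admissible. A guess returned by **Fit** has property 1, either by the test on candidates or by Lemma 2(ii). A guess that is kept covers the earlier examples by induction, and the new one by the test in the loop. That test also gives property 2.

Every program handled has depth at most $d$ and length polynomial in $\|S\|$: it is empty, or was printed within $\|S\|$ steps, or is the table of a subset of $S$. An update consists of an admissibility test, at most $\|S\|$ printing steps, at most $1+\|S\|^2$ membership tests and at most one table construction. Lemmas 2 and 3 give property 3. ∎

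The three properties alone do not force a learner to generalize, since they hold even for the empty list of candidates. The next theorem shows that **Infer** does learn when the list is suitable.

**Theorem 2** *In Theorem 1, suppose that $L(Q)=L(H_m)$ and that no $H_i$ with $i<m$ has $L(H_i)\supsetneq L(Q)$. Then the guesses converge to a program $P$ with $L(P)=L(Q)$. The second assumption always holds if $Q$ is total.*

*Proof.* Since $H_m$ covers every sample, each guess is a table or one of $H_1,\dots,H_m$. Every change of guess is caused by a new example, and no table is chosen once $\|S\|$ is large enough for $H_m$ to be printed. An abandoned candidate misses a member of $S$ and never returns. So there is a last guess $P$, and $L(Q)\subseteq L(P)$ by consistency. Equality holds for a table by Lemma 2, and for a candidate by assumption.

If $Q$ is total, a set of examples properly containing $L(Q)$ has two members with the same inputs. No deterministic program defines such a set. ∎

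**Example 3** Call a one-recursive program *guarded* if any two clauses for the same predicate, renamed apart, satisfy one of these conditions:

- their head inputs do not unify;
- after unifying the head inputs, their built-in atoms include some $u\ne u$ or a pair $u\le v$, $u>v$.

At most one clause then applies to a ground input, and within it the inputs fix the outputs from left to right. By induction on derivations, guarded programs are deterministic. Being guarded is decidable: Definition 2 involves finitely many choices of $I$ and implications between linear inequalities, and the other conditions are syntactic.

We may therefore list all guarded programs of depth at most $d$ as candidates. **Infer** then identifies every total one in the limit. This includes the programs `app`, `rev`, `del` and `preorder` of [8], which have depth at most 2.

**Remark:** No learner converges correctly on all targets, even under all the assumptions of [8]. Take $p=r_k$ in the program

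$$r_i(0)\leftarrow\quad(0\le i\le k),\qquad r_i(s(X))\leftarrow r_i(X),\,r_{i-1}(X)\quad(1\le i\le k).$$

It defines $\{0,\dots,k\}$, while $p(0)\leftarrow$ and $p(s(X))\leftarrow p(X)$ define all natural numbers. Now use Gold's argument [6]. For $k=0,1,2,\dots$ in turn, present $0,\dots,k$ and repeat them until the learner guesses that set. A learner that identifies all these finite sets changes its guess infinitely often on the resulting presentation of the natural numbers.

**Remark:** The routine **Generate** can be kept as a first attempt inside **Fit**. Run it, and test that its result is guarded and has depth at most $d$, all within a fixed polynomial time limit. Accept the result only if it passes and covers $S$. The proof of Theorem 1 applies to this variant as well.

## 6. Conclusion

Theorem 2 of [8] fails for the printed procedure, but its three assertions hold for all deterministic one-recursive targets once the routine that builds guesses is replaced. The proof needs only a way to write a sample as a one-recursive program and a membership test for the learner's own guesses.

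As with other learners based on delaying [4, 10], fast updates do not mean fast convergence, and we claim no polynomial bound on the amount of data required. It remains to determine which subclasses of one-recursive programs can be learned from polynomially many well-chosen examples.
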